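\documentclass[10pt]{article}

\usepackage[margin = 1.0in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{palatino}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the network coloring game: Symmetric $(\Delta+1)$-coloring from sets of observed colors takes $\Theta(\log n/\log\Delta+\log\log\Delta)$ rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the network coloring game, the vertices of a graph of order $n$ and maximum degree $\Delta$ repeatedly and simultaneously pick colors. After each round a player sees the set of colors picked by her neighbors, and nothing else. Simple strategies are known to reach a proper $(\Delta+1)$-coloring in $O(\log n)$ rounds, and the problem of finding the fastest symmetric strategy was left open. We solve it up to an absolute constant factor, for all $n>\Delta\ge 2$. If the players have memory and private randomness, then the optimal expected time until the first proper $(\Delta+1)$-coloring, in the worst case over graphs, is $\Theta(\log n/\log\Delta+\log\log\Delta)$. In particular, it is $\Theta(\log\log n)$ when $\Delta\ge n^{1/\log\log n}$. Our strategy uses colors as signals, and players without a conflict may change color. In its main step each player computes a coloring of her whole neighborhood with a sorting network, so that players with similar observations reach similar answers. The lower bound shows that even the complete graph needs $\Omega(\log\log\Delta)$ rounds.
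\end{abstract}

\noindent{\emph{Keywords}: graph coloring; games on graphs; symmetric strategies; sorting networks; distributed algorithms}

\noindent{\emph{MSC (2010)}: 05C15; 05C57; 68W15}

\section{Related work and main result}

\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$, and $X\triangle Y$ for the symmetric difference of two sets. The symbol $\log$ stands for the binary logarithm. Graphs are finite and simple. For a vertex $v$ of $G=(V,E)$, the set of her neighbors is $\mN(v)$, and $\mN[v]=\mN(v)\cup\{v\}$. A coloring is \emph{proper} if the two ends of each edge get different colors. The number of points at which two permutations $\sigma,\sigma'$ differ is $\dist(\sigma,\sigma')$. All constants hidden in asymptotic notation are absolute.

\subsection{Related work}

Kearns, Suri and Montfort~\cite{KSM} introduced the network coloring game in experiments with human subjects. Chaudhuri, Chung and Jamall~\cite{CCJ} proved that a greedy strategy finds a proper coloring in $O(\log n)$ rounds when there are $\Delta+2$ colors, and Pelekis and Schauer~\cite{PelSch} sharpened their estimates. Fryganiotis, Papavassiliou and Pelekis~\cite{FPP} obtained the same order of magnitude with $\Delta+1$ colors. They also raised the question of which symmetric strategy minimizes the expected time, and expected it to be hard. We know of no published bound better than $O(\log n)$ for the game with $\Delta+1$ colors on general graphs.

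Much faster algorithms exist when the vertices can exchange messages. Harris, Schneider and Su~\cite{HSS} broke the logarithmic barrier in the \textsc{Local} model, and the work of Chang, Li and Pettie~\cite{CLP} led to $\mathrm{poly}(\log\log n)$ rounds. The result closest to ours is due to Flin, Ghaffari, Halld\'orsson, Kuhn and Nolin~\cite{FGHKN}. They use $O(\log^3\log n)$ rounds, and $O(\log^* n)$ rounds when $\Delta=\Omega(\log^3 n)$, in a model where vertices have identifiers and receive an $O(\log n)$-bit broadcast from each neighbor. These algorithms find the almost-cliques of the graph and then coordinate the choice of colors inside each of them.

A player of the game has far less information. She has no identifier, cannot tell her neighbors apart, and receives only $\Delta+1$ bits per round from all of them together. Hefetz, Kuhn, Maus and Steger~\cite{HKMS} studied a related model, in which a vertex receives the set of her neighbors' messages. They proved that deterministic color reduction to $\Delta+1$ colors needs $\Omega(\Delta^{1/3})$ rounds there, even with unbounded messages.

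\subsection{The network coloring game: Main result}

The players are the vertices of a graph $G$ with $n$ vertices and maximum degree $\Delta$, and the set of colors is $[k]$, where $k\ge\Delta+1$. In round $t$ each player $v$ picks a color $c_t(v)$ and then observes the set
\[
\mC_t(v)=\{c_t(u): u\in\mN(v)\}.
\]
This is the information used by the strategies of~\cite{CCJ,FPP}. The player is \emph{happy} if $c_t(v)\notin\mC_t(v)$. As in those papers, $\tau$ is the first round in which everybody is happy, that is, in which the coloring is proper.

Each player has a private random seed, and the seeds are independent and identically distributed. A \emph{symmetric strategy} is a rule, common to all players, that computes a player's next color from her seed and her past observations. One example is the \emph{Frugal strategy} of~\cite{FPP}: after a uniformly random first round, happy players keep their colors, and an unhappy player picks uniformly from $\{c_t(v)\}\cup([k]\setminus\mC_t(v))$.

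\begin{theorem}[Fryganiotis, Papavassiliou, Pelekis~\cite{FPP}]
If $k\ge\Delta+1$, then the Frugal strategy satisfies $\Exp(\tau)=O(\log n)$.
\end{theorem}

We determine the best possible order of $\Exp(\tau)$ for $k=\Delta+1$. It is attained by the following strategy, whose details are given in Section~2.

\medskip
\textbf{Sorting strategy}. The players perform independent runs with parameters $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\ldots$, where $\lambda_0=\lceil\log\log k\rceil$. In a run they spend $O(\lambda)$ rounds building a coloring, and then display it for one round. For large $k$ and $\lambda\le\log^6k$, a run has five steps.
\begin{enumerate}[1.]
\item A few players take random colors. This gives spare colors to players whose neighborhoods are far from complete.
\item The others obtain tickets. Each player assigns colors to all the tickets she has seen, and tries the color that she has assigned to her own.
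\item Some small, mutually non-adjacent cliques are put aside.
\item The players outside these cliques are colored using their spare colors.
\item The cliques are colored.
\end{enumerate}

\begin{theorem}\label{main:thm}
There are absolute constants $C,c>0$ such that the following hold for every $k\ge3$.
\begin{enumerate}[(i)]
\item The Sorting strategy is symmetric and depends only on $k$. On every graph with $n$ vertices and maximum degree at most $k-1$, and for every $\delta\in(0,1)$, it satisfies
\[
\Prb\left(\tau\le C\left(\frac{\log(n/\delta)}{\log k}+\log\log k\right)\right)\ge1-\delta .
\]
Consequently $\Exp(\tau)=O(\log n/\log k+\log\log k)$.
\item For every $n\ge k$ there is a graph with $n$ vertices and maximum degree $k-1$ on which every symmetric strategy satisfies
\[
\Exp(\tau)\ge c\left(\frac{\log n}{\log k}+\log\log k\right).
\]
\end{enumerate}
\end{theorem}

Thus, with $\Delta+1$ colors, the order $\log n$ is optimal exactly when $\Delta$ is bounded. For $\Delta\ge n^{1/\log\log n}$ the optimum is $\Theta(\log\log n)$, which is exponentially smaller. The constant $C$ is large, and we have not tried to reduce it.

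\begin{remark}
The Sorting strategy uses memory, it uses colors as signals, and happy players may change color. Memory cannot be avoided. Suppose that the next color depends only on $t$, $c_t(v)$, $\mC_t(v)$ and fresh randomness. An improperly colored $K_k$ has two players with the same color and observation. Whatever the others do next, these two take the two remaining colors with probability at most $1/2$. Hence $\lfloor n/k\rfloor$ disjoint copies of $K_k$ need $\Omega(\log(n/k))$ rounds.
\end{remark}

\begin{remark}
Theorem~\ref{main:thm} concerns the first proper coloring. Players who know $n$ can also make a proper coloring permanent within the same expected time. They perform one run with failure probability at most $1/(nk)$. Those who obtained a color keep it forever, and the others pick uniformly from $[k]$ until they are first happy. If this last phase is needed, it takes $O(k\log(2n))$ rounds on average.
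\end{remark}

\begin{remark}
The term $\log\log k$ in (ii) relies on the players seeing only the set $\mC_t(v)$. If they could also see who picked which color, then (i) and the first term of (ii) would remain valid. These still match when $\log k\cdot\log\log k=O(\log n)$.
\end{remark}

The five-step outline follows~\cite{HKNT,FGHKN}, and several tools are adapted from the literature on message passing. These are slack generation~\cite{EPS}, degree reduction~\cite{BEPS}, Linial's color reduction~\cite{Linial}, trials of many colors at once~\cite{SW} through a fixed set system~\cite{HN}, put-aside sets~\cite{HKNT}, and the coloring of such sets with shortened color names~\cite{FGHKN}.

The main new ingredient is Step~2. It replaces the coordination inside almost-cliques and needs no leader, no shared randomness and no decomposition of the graph. Assignments that change little when their input changes were studied by Berger, Kuszmaul, Polak, Tidor and Wein~\cite{BKPTW}, who also use a shrinking sequence of bins. Sorting networks were used for renaming in~\cite{AACGZ}. In (ii), the first term comes from a standard symmetry argument (compare~\cite{KOSS}), and the second from a set of players who remain invisible to everybody.

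\section{Proof of main result}

Let $\lambda\ge\log\log k$ be an integer. A \emph{$\lambda$-run} is a symmetric strategy, depending only on $k$ and $\lambda$, that lasts a fixed number $O(\lambda)$ of rounds and ends with a proper coloring with probability at least $1-nk^{-\lambda}$, on every graph with $n$ vertices and maximum degree less than $k$. Most of this section is devoted to constructing $\lambda$-runs.

\subsection{Signals and trials}

Let $\Sigma$ be a fixed set of size $O(k)$. In $O(1)$ rounds each player can either \emph{send} one element of $\Sigma$ or stay silent, and \emph{hear} the set of elements sent by her neighbors. To do so, let color $k$ mean silence, split $\Sigma$ into blocks of size at most $k-1$, and use one round per block. A player who has no instruction, or who cannot follow it because an earlier step has failed, stays silent.

Initially all players are \emph{unsettled}. The \emph{list} $L(v)$ is the set of colors not yet adopted by a neighbor of $v$. In a \emph{trial}, some unsettled players \emph{propose} a color from their lists by sending it. A player who does not hear her own proposal \emph{adopts} it and becomes \emph{settled}. She then sends it again, so that her neighbors can update their lists. In the last round of a run, settled players display their adopted colors. It therefore suffices to settle everybody.

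Let $U$ be the current set of unsettled players. For $A\subseteq V$ put
\[
d_A(v)=|\mN(v)\cap A\cap U|,\qquad s_A(v)=|L(v)|-d_A(v),
\]
and omit the subscript when $A=V$. The \emph{slack} $s(v)$ is at least $1$ and never decreases. Likewise, $s_A(v)$ does not decrease while only players of $A$ make proposals.

A uniformly random proposal succeeds with probability at least $1/k$. So for bounded $k$, a sequence of $\lceil k\ln k\rceil\lambda$ such trials gives a $\lambda$-run. \emph{From now on, in the construction, $k$ exceeds a sufficiently large constant.} We write \emph{w.h.p.} for ``with failure probability at most $nk^{O(1)-2\lambda}$''. This notion is closed under intersections of $k^{O(1)}$ events. Since $\lambda\ge\log\log k$, it is enough to settle everybody w.h.p.

Besides Chernoff's bound, we use the following estimate.

\begin{lemma}\label{hit}
Let $(\xi_z)_{z\in A}$ be independent random variables. For each $z$ let $E_z$ be an event determined by $\xi_z$, and for each unordered pair $\{z,u\}$ let $E_{zu}$ be an event determined by $\xi_z,\xi_u$. Call $z$ \emph{hit} if $E_z$ or some $E_{zu}$ occurs. Suppose that each member of $S\subseteq A$ is hit with probability at most $p$, whatever the values of the other variables. Then, for $x\ge0$, with probability at least $1-2^{-x}$ at most $12p|S|+2x$ members of $S$ are hit.
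\end{lemma}
\begin{proof}
Let $r$ be the least integer larger than $6p|S|+x$. In the graph of pairs for which $E_{zu}$ occurs, properly $2$-color a spanning tree of each component. If the conclusion fails, then one color class contains a set $T$ of $r$ hit members of $S$. For each $z\in T$, either $E_z$ occurs or $E_{zu}$ occurs for some $u\notin T$. For fixed $T$, and given the variables outside $T$, these $r$ events are independent and each has probability at most $p$. So the failure probability is at most $\binom{|S|}{r}p^r\le(e/6)^r\le2^{-x}$.
\end{proof}

In an \emph{$h$-lazy trial in $A$}, the unsettled players of $A$ with $|L(v)|\ge h$ are called \emph{eligible}. Each of them, with probability $1/100$, proposes a uniformly random color from her list.

\begin{lemma}\label{lazy}
There is an integer $h_0=\Theta(\log k)$ with the following properties.
\begin{enumerate}[(a)]
\item Let $h\ge h_0$, and let $S$ be a set of eligible players with $h\le|S|\le k$. An $h$-lazy trial settles at least $|S|/400$ of them, except with probability $2^{-\Omega(h)}\le k^{-4}$.
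\item If $G[U]$ has maximum degree at most $D$, where $D\ge2$, then after $O(\log D+\lambda)$ $h_0$-lazy trials in $V$, w.h.p. every unsettled player has fewer than $h_0$ eligible neighbors.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Reveal who proposes. Except with probability $(k+1)2^{-\Omega(h)}$, each $v\in S$ has at most $|L(v)|/50$ proposing neighbors, and the set $S'$ of proposers in $S$ has size at least $|S|/200$. By Lemma~\ref{hit} with $p=1/50$ and $x=|S'|/8$, at most half of $S'$ fail, except with probability $2^{-\Omega(h)}$. Now take $h_0$ to be a large multiple of $\log k$.

(b) The set of eligible players only shrinks. Perform $T=2\lceil400\ln D\rceil+2\lambda$ trials. If $v$ still has $h_0$ eligible neighbors, then the conclusion of (a) has failed for her eligible neighbors at least $T/2$ times. This has probability at most $2^Tk^{-2T}\le k^{-2\lambda}$.
\end{proof}

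Players who induce a subgraph of maximum degree at most $h_0$ can obtain \emph{names} in $[\lfloor\sqrt k\rfloor]$, different for neighbors, in $O(\lambda)$ rounds w.h.p. In each attempt, named players send their names, and each of the others sends a random name and keeps it if she does not hear it. An attempt fails for a given player with probability at most $k^{-1/3}$.

\begin{lemma}\label{long}
There is a $\lambda$-run for every $\lambda\ge\log^6k$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lazy}(b) with $D=k$. W.h.p. the eligible players then induce a subgraph of maximum degree less than $h_0$. So do the other unsettled players, since $d(v)<|L(v)|$. Treat these two sets one after the other, as follows.

The players obtain names and send them. A nonzero difference of names has at most $\log k$ prime factors. Hence each player can choose a prime $\rho\le\log^3k$ modulo which her name differs from all the names she has heard. Her label is the pair formed by $\rho$ and her name modulo $\rho$. Neighbors have different labels, and there are at most $\log^6k$ labels. One trial for each label settles the whole set.
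\end{proof}

It remains to treat the range $\log\log k\le\lambda\le\log^6k$. Put
\[
\ell=\lceil\log^8k\rceil .
\]
Then $2^{-\Omega(\ell)}\le k^{-2\lambda}$ and $\log\ell=O(\lambda)$. The second fact lets us lose fixed powers of $\ell$ in Steps 1 and 2, because $O(\lambda)$ lazy trials will recover them.

\subsection{Step 1: Creating slack}

For a player $w$, let $m_w$ be the number of non-adjacent pairs in $\mN(w)$, and set
\[
\zeta_w=k-|\mN(w)|+m_w/k\ \ge1 .
\]
Let $H_w$ be the graph on $V$ whose edges are the non-adjacent pairs inside $\mN[w]$ and the edges of $G$ with exactly one end in $\mN[w]$. Denote the degree of $z$ in $H_w$ by $\omega_w(z)$. The $H_w$-neighborhood of $z$ is $\mN[z]\triangle\mN[w]$ if $z\in\mN[w]$, and is $\mN[z]\cap\mN[w]$ otherwise.

For $z\in\mN[w]$ we have $|\mN[z]\setminus\mN[w]|\le k-|\mN[w]|+|\mN[w]\setminus\mN[z]|$. Summing over $z$ shows that at most $k(k-|\mN[w]|)+2m_w$ edges leave $\mN[w]$. Therefore
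\begin{equation}\label{edges}
|E(H_w)|\le3k\zeta_w\qquad\text{and}\qquad\sum_{z\in V}\omega_w(z)\le6k\zeta_w .
\end{equation}

Step 1 is a single trial. Each player marks each color independently with probability $1/(\ell k)$. If she has marked any, she proposes one of them uniformly at random.

\begin{lemma}\label{slack}
After Step 1, w.h.p. every player has at most $k/100$ settled neighbors, and every unsettled $w$ satisfies $\zeta_w\le\ell^8s(w)$.
\end{lemma}
\begin{proof}
Chernoff's bound gives the first claim, and shows that w.h.p. nobody marks more than $\ell$ colors. The slack $s(w)$ is at least $k-|\mN(w)|$ plus the number of colors adopted twice in $\mN(w)$. This proves the second claim if $m_w<\ell^7k$, so assume that $m_w\ge\ell^7k$.

Call a color \emph{promising} if exactly two players of $\mN(w)$ mark it, and no neighbor of either of them does. Colors are promising independently, each with probability at least
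\[
m_w(\ell k)^{-2}\left(1-\frac1{\ell k}\right)^{3k}\ge\frac{m_w}{2\ell^2k^2}.
\]
So w.h.p. there are $m_w/(4\ell^2k)$ promising colors. Since nobody has more than $\ell$ marks, we can select $m_w/(8\ell^3k)$ of them whose pairs of players are disjoint. Given the marks, these pairs propose their colors independently, each with probability at least $\ell^{-2}$, and such proposals succeed. Thus w.h.p. at least $m_w/(16\ell^5k)$ colors are adopted twice in $\mN(w)$.
\end{proof}

\subsection{Step 2: Tickets and sorting}

We now aim to leave each $w$ with at most $\ell^5\zeta_w$ unsettled neighbors. In a complete graph, the players could obtain distinct tickets, and the holder of the $i$-th smallest ticket could take the $i$-th available color. In other graphs this fails, since a single extra ticket shifts all the later ranks. The next lemma provides a stable replacement for ranking.

\begin{lemma}\label{network}
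One can assign to each $F\subseteq[k]$ a permutation $\sigma_F$ of $[k]$ such that $\sigma_F(F)=[|F|]$ and, for all $F,F'$,
\[
\dist(\sigma_F,\sigma_{F'})\le|F\triangle F'|\log^3k .
\]
\end{lemma}
\begin{proof}
Batcher~\cite{Batcher} constructed a network of $O(\log^2k)$ layers that sorts every sequence of length $k$. A layer consists of disjoint pairs of positions, and it swaps the entries of a pair when they are out of order. Use this network to sort the indicator vector of $F$ in decreasing order, never swapping equal entries, and let $\sigma_F$ be the resulting permutation of positions.

A layer does not increase the Hamming distance between two $0/1$ vectors. Hence, in each layer, at most $|F\triangle F'|$ pairs are treated differently for $F$ and $F'$. The two permutations performed by that layer are thus at distance at most $2|F\triangle F'|$. The lemma follows because $\dist(\alpha\beta,\alpha'\beta')\le\dist(\alpha,\alpha')+\dist(\beta,\beta')$.
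\end{proof}

\textbf{Obtaining tickets}. Let $q=0.99$, let $J=O(\log k)$ be the least integer with $kq^J\le\ell^4$, and put $\mu=kq^J$, so that $0.99\ell^4\le\mu\le\ell^4$. Each unsettled player independently draws a \emph{starting level} $g(v)\in\{0,\ldots,J\}$ with $\Prb(g(v)\ge j)=q^j$. The players with $g(v)=J$ form the \emph{reserve} $R$ and take no ticket. By Chernoff's bound, w.h.p.
\begin{equation}\label{reserve}
|R\cap\mN[v]|\le1.1\mu\qquad\text{for all }v.
\end{equation}
For $j<J$, the set of \emph{tickets of level $j$} is
\[
\mT_j=\{j\}\times[B_j]\times\big[\lceil100\ell q^{-j/2}\rceil\big],\qquad\text{where } B_j=\left\lfloor\frac{kq^j}{2\ell}\right\rfloor\ge\frac{0.4\,kq^j}{\ell}.
\]
We have $40kq^{j/2}\le|\mT_j|\le51kq^{j/2}$, so there are $O(k)$ tickets in total.

A player \emph{applies} at level $j$ by sending a uniformly random ticket from $\mT_j$. If she does not hear that ticket, she \emph{holds} it. Otherwise she applies at level $j^+=\lfloor3j/2\rfloor+1$, or gives up if $j^+\ge J$. Each unsettled $v\notin R$ first applies at level $g(v)$.

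Put $j_0=0$ and $j_{i+1}=j_i^+$. The map $j\mapsto j^+$ is strictly increasing, so it sends $[j_i,j_{i+1})$ into $[j_{i+1},j_{i+2})$. All applications at levels in $[j_i,j_{i+1})$ can therefore be made at the same time, and the process takes $O(\log J)=O(\log\log k)$ rounds. At its end the holders send their tickets again. Each unsettled $v$ now knows the set $X(v)$ of tickets held in $\mN[v]$.

\medskip
\textbf{Assigning colors}. Each unsettled $v$ performs the following computation on her own. She keeps an array $\pi$, which is a bijection from the positions $[k]$ to the colors, and a set $F$ of \emph{free} positions. Initially $\pi$ is the identity and $F=L(v)$. For $j=0,\ldots,J-1$ she does two things.
\begin{enumerate}[(I)]
\item She replaces $\pi$ by $\pi\circ\sigma_F^{-1}$ and $F$ by $[|F|]$. Call the new array $\pi_v^j$. For $b\in[B_j]$, \emph{bin} $b$ consists of the positions $(b-1)\ell+1,\ldots,b\ell$.
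\item For each $b\in[B_j]$ and $i\le\ell$, she takes the $i$-th smallest ticket of the form $(j,b,\cdot)$ in $X(v)$, if it exists. She assigns to it the color at the $i$-th position of bin $b$, and removes that position from $F$.
\end{enumerate}
The \emph{candidate} of a holder is the color that she assigns to her own ticket. Step 2 ends with one trial in which the holders propose their candidates.

In the next three lemmas, lists and the word ``unsettled'' refer to the beginning of Step 2.

\begin{lemma}\label{stable}
If $w$ and $v\in\mN[w]$ are unsettled, then $\dist(\pi_v^j,\pi_w^j)\le\ell\,\omega_w(v)$ for all $j<J$.
\end{lemma}
\begin{proof}
Each color in $L(v)\triangle L(w)$ was adopted by a player of $\mN[v]\triangle\mN[w]$, and each ticket in $X(v)\triangle X(w)$ is held by such a player. Hence
\[
|L(v)\triangle L(w)|+|X(v)\triangle X(w)|\le\omega_w(v).
\]
Consider the symmetric difference of the two sets of free positions. Operation (I) does not increase its size. Operation (II) increases it by at most the number of level-$j$ tickets in $X(v)\triangle X(w)$. So its size never exceeds $\omega_w(v)$. Each array is a composition of at most $J$ permutations $\sigma_F^{-1}$, and Lemma~\ref{network} bounds the distance by $J\omega_w(v)\log^3k\le\ell\,\omega_w(v)$.
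\end{proof}

Note that (II) removes positions without looking at the colors stored in them. This is why the errors of successive levels add up and do not multiply.

Let $A_j$ be the set of players who apply at level $j$. In the analysis we reveal the starting levels first, and then the applications in increasing order of level. The information revealed before level $j$ determines $A_j$, all arrays $\pi_v^j$, and the candidates of all holders of lower levels.

\begin{lemma}\label{applicants}
Fix a family of at most $nk^{O(1)}$ subsets of $V$. W.h.p., for each set $S$ in the family and each $j<J$,
\begin{equation}\label{density}
|A_j\cap S|\le q^j|S|/20+5\ell ,
\end{equation}
and at most $q^{j^+}|S|/100+3\ell$ players of $S$ apply unsuccessfully at level $j$.
\end{lemma}
\begin{proof}
Add all closed neighborhoods to the family. W.h.p. at most $0.02q^j|S|+\ell$ players of $S$ have starting level $j$, for all $S$ and $j<J$. Suppose that \eqref{density} holds at level $j$. Then $|A_j\cap\mN[v]|\le kq^j/10$ for all $v$. So an application at level $j$ fails with probability at most $p=q^{j/2}/400$, whatever the other applications are. By Lemma~\ref{hit} with $x=\ell$, w.h.p. the number of failures in $S$ is at most
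\[
0.03\,q^{j/2}\left(q^j|S|/20+5\ell\right)+2\ell\le q^{j^+}|S|/100+3\ell .
\]
Each level receives unsuccessful applicants from at most one lower level, so \eqref{density} follows by induction.
\end{proof}

\begin{lemma}\label{sound}
W.h.p. each unsettled $w$ assigns distinct colors of $L(w)$ to all the tickets in $X(w)$.
\end{lemma}
\begin{proof}
It suffices to show that no bin receives more than $\ell$ tickets, and that after (I) all bins consist of free positions. Given $A_j$ with $|A_j\cap\mN[w]|\le kq^j/10$, the number of applicants from $\mN[w]$ who choose a given bin is binomial with mean at most $\ell/4$. So it is at most $\ell$ w.h.p.

When level $j$ begins, $|F|$ is at least $|L(w)|$ minus the number of unsettled $u\in\mN[w]$ with $g(u)<j$. There are at most $|L(w)|$ unsettled players in $\mN[w]$. Hence this difference stochastically dominates a binomial variable with parameters $|L(w)|\ge0.99k$ and $q^j$. W.h.p. it is at least $kq^j/2\ge\ell B_j$, as required.
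\end{proof}

\begin{lemma}\label{degree}
After Step 2, w.h.p. every unsettled $w$ satisfies $d(w)\le\ell^5\zeta_w\le\ell^{13}s(w)$.
\end{lemma}
\begin{proof}
The second inequality follows from Lemma~\ref{slack}. For the first, fix a player $w$ who is unsettled after Step 1, and write $H=H_w$ and $\omega=\omega_w$. For $z\in A_j$, let $b(z)$ be the bin in her level-$j$ application, and let $Q(z)$ be the set of $\ell$ colors that $\pi_z^j$ stores in this bin. Call $z$ \emph{bad at level $j$} if one of the following holds:
\begin{enumerate}[(a)]
\item $z\in\mN[w]$, and the arrays $\pi_z^j$ and $\pi_w^j$ differ somewhere in bin $b(z)$;
\item $Q(z)$ contains the candidate of an $H$-neighbor of $z$ who holds a ticket of lower level;
\item some $H$-neighbor $u\in A_j$ of $z$ has $b(u)=b(z)$ or $Q(u)\cap Q(z)\ne\emptyset$.
\end{enumerate}
A player is \emph{bad} if she is bad at some level, and \emph{good} otherwise.

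We first count the bad players. Condition on everything revealed before level $j$. Then (a) and (b) depend only on $b(z)$, while (c) is a union of symmetric events on pairs, as in Lemma~\ref{hit}. Fix the other applications at level $j$. By Lemma~\ref{stable}, at most $\ell\omega(z)$ values of $b(z)$ lead to (a). The bins of $\pi_z^j$ store disjoint sets of colors, so at most $\omega(z)$ values lead to (b) and at most $(\ell+1)\omega(z)$ lead to (c). Hence $z$ is bad at level $j$ with probability at most
\[
\frac{3\ell\,\omega(z)}{B_j}\le\frac{8\ell^2\omega(z)}{kq^j}.
\]
In particular, players with $\omega(z)=0$ are good. For $0\le i\le\log(2k)$, let $S_i=\{z:2^i\le\omega(z)<2^{i+1}\}$. Apply Lemma~\ref{hit} to $A_j\cap S_i$ with $p=\min\{1,16\ell^22^i/(kq^j)\}$ and $x=\ell$, and use \eqref{density}. W.h.p. the number of players of $S_i$ who are bad at level $j$ is at most
\[
12p\left(q^j|S_i|/20+5\ell\right)+2\ell\le10\ell^2\,2^i|S_i|/k+62\ell .
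\]
By \eqref{edges}, $\sum_i2^i|S_i|\le6k\zeta_w$. Summing over $i$ and $j$, we find that at most $\ell^3\zeta_w$ players are bad.

Next let $v\in\mN[w]$ be a good holder, with a ticket of level $j$. By (c), nobody in $\mN[v]\triangle\mN[w]$ applied to bin $b(v)$ at level $j$. So $X(v)$ and $X(w)$ contain the same tickets of the form $(j,b(v),\cdot)$. By (a), the candidate of $v$ is then the color that $w$ assigns to the ticket of $v$. No other player of $\mN[w]$ holds this ticket: neighbors of $v$ are excluded by the rule for holding, and non-neighbors by (c). Lemma~\ref{sound} now shows that \emph{the good holders in $\mN[w]$ have distinct candidates}. It also shows that every holder has a candidate in her list.

Suppose that the proposal of such a $v$ fails, so that a neighbor $u$ has the same candidate. If $u\in\mN[w]$, then $u$ is bad by the previous paragraph. If $u\notin\mN[w]$, then $uv$ is an edge of $H$. Since $v$ is good, (b) and (c) force the ticket of $u$ to have a higher level than that of $v$, and then $u$ is bad by (b). Different players $v$ give different players $u$, because their candidates differ. Hence at most $2\ell^3\zeta_w$ holders in $\mN[w]$, good or bad, stay unsettled.

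Finally, $\mN[w]$ contains at most $1.1\mu$ players of the reserve. By Lemma~\ref{applicants}, it contains at most $J(\mu/100+3\ell)$ players who gave up. The total is at most $\ell^5\zeta_w$.
\end{proof}

\subsection{Step 3: Putting cliques aside}

Call a player \emph{tight} if, after Step 2, she is unsettled and has slack less than $\ell^3$. We give such players temporary slack by postponing some of their neighbors. Let $R'$ be the set of players $v\in R$ with $|L(v)|\le k^{1/4}$ after Step 2. Call $u,v\in R'$ \emph{twins} if $\mN[u]\cap R'=\mN[v]\cap R'$. This is an equivalence relation, and its classes are cliques.

\begin{lemma}\label{twins}
W.h.p., for every tight $w$, the set $\mN[w]$ contains at least $0.9\mu$ members of one twin class.
\end{lemma}
\begin{proof}
Let $Z=\{z:\zeta_z\le\ell^8k^{1/4}\}$. By Lemmas~\ref{slack} and~\ref{degree}, w.h.p. $R'\subseteq Z\cap R$, and every tight $w$ has $\zeta_w\le\ell^{11}$ and $|L(w)|\le2\ell^{16}$.

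Fix any $w$ with $\zeta_w\le\ell^{11}$. The estimates below are conditional on Step 1 and involve only the draw of $R$. Let $W$ consist of the players $v\in\mN[w]$ who are unsettled after Step 1 and have $\omega_w(v)\le k^{1/5}$. Since $|\mN[w]|\ge k-\ell^{11}$, Lemma~\ref{slack} and \eqref{edges} give $|W|\ge0.98k$. So w.h.p. $|W\cap R|\ge0.95\mu$.

Each $z\in Z$ splits $\mN[w]$ into the parts $\mN[w]\cap\mN[z]$ and $\mN[w]\setminus\mN[z]$. Let $M(z)$ be the smaller part. A pair with one player in each part is an edge of $H_z$ if the two are adjacent, and an edge of $H_w$ otherwise. The larger part has at least $k/3$ players, so \eqref{edges} yields
\[
|M(z)|\le9(\zeta_z+\zeta_w)\le k^{1/3}.
\]
Also $|M(z)|\le\omega_w(z)$. Hence $\sum_{z\in Z\cap R}|M(z)|$ has mean at most $6\mu\ell^{11}$, and by Chernoff's bound it is at most $\sqrt k$ w.h.p.

Call $v\in W\cap R$ \emph{spoiled} if $v\in M(z)$ for some $z\in Z\cap R$. Here $z\ne v$, because $\omega_w(v)\le k^{1/5}$. Reveal membership in $R$ one player at a time, in a fixed order. Before the turn of a player we know whether she lies in $M(z)$ for an earlier $z\in Z\cap R$. Each of the first $\lfloor\sqrt k\rfloor$ such players joins $R$ with conditional probability at most $\mu/k$, so w.h.p. at most $\ell$ of them do. The same holds for the reverse order. Thus w.h.p. at most $2\ell$ players are spoiled.

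If $w$ is tight, then $W\cap R\subseteq R'$, since $|L(v)|\le|L(w)|+\omega_w(v)\le k^{1/4}$ for $v\in W\cap R$. For each $z\in R'$, all unspoiled players of $W\cap R$ lie in the same part of $\mN[w]$. They are therefore twins, and there are at least $0.95\mu-2\ell\ge0.9\mu$ of them.
\end{proof}

\begin{lemma}\label{aside}
In $O(\lambda)$ rounds the players can select $P\subseteq R'$ such that, w.h.p., the components of $G[P]$ are cliques of size at most $1.1\mu$, and every tight player has at least $\ell^3$ neighbors in $P$.
\end{lemma}
\begin{proof}
Each $v\in R'$ sends a uniformly random element of $[k]$, and records the set formed by her own element and those she hears. This is done $3\lambda$ times. By \eqref{reserve}, her record can be encoded as an integer $y(v)$ with at most $\ell^6$ bits. Twins have equal records. If two neighbors in $R'$ are not twins, then some $z\in R'$ lies in the closed neighborhood of only one of them. In each repetition, the element of $z$ belongs to the other one's set with probability at most $1.1\mu/k\le k^{-2/3}$. So w.h.p. neighbors with equal records are twins.

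Next each $v\in R'$ picks a uniformly random prime $\rho\le\sqrt k$ and sends $(\rho,y(v)\bmod\rho)$. She joins $P$ if at least $0.8\mu$ of the pairs that she hears are consistent with $y(v)$. There are at least $k^{0.4}$ such primes. Hence neighbors with a different record send consistent pairs independently, each with probability at most $\ell^6k^{-0.4}$, and w.h.p. at most $\ell$ of them do. By Lemma~\ref{hit}, w.h.p. at most $3\ell$ members of a twin class share their prime with another member.

It follows that every twin class of size at least $0.9\mu$ is contained in $P$. By Lemma~\ref{twins}, this proves the claim about tight players. It also follows that every class meeting $P$ has size at least $0.7\mu$. If $u,v\in P$ are adjacent, then both of their classes lie in $\mN[v]\cap R$, so they coincide by \eqref{reserve}. This proves the claim about components.
\end{proof}

\subsection{Steps 4 and 5: Completing the coloring}

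Let $A$ be the set of unsettled players outside $P$. Lemmas~\ref{degree} and~\ref{aside} show that, w.h.p.,
\begin{equation}\label{ready}
s_A(v)\ge\ell^3\quad\text{and}\quad d_A(v)\le\ell^{13}s_A(v)\qquad\text{for all }v\in A.
\end{equation}

\begin{lemma}\label{rest}
If \eqref{ready} holds, then $O(\lambda)$ rounds settle all players of $A$ w.h.p.
\end{lemma}
\begin{proof}
Only players of $A$ will propose, so their lists always have at least $\ell^3$ colors. Start with $O(\log\ell)$ $\ell$-lazy trials in $A$. By Lemma~\ref{lazy}(a), w.h.p. each trial multiplies $d_A(v)$ by at most $399/400$, as long as $d_A(v)\ge\ell$. From then on, every unsettled $v\in A$ satisfies
\begin{equation}\label{ratio}
d_A(v)\le s_A(v)/\ell^2 .
\end{equation}

\emph{Long lists.} Let $A'$ consist of the unsettled $v\in A$ who now have $|L(v)|\ge k^{1/4}$. Let $s_v\ge k^{1/4}/2$ be the present value of $s_A(v)$; the list of $v$ never becomes shorter than $s_v$. Perform trials in which all unsettled players of $A'$ propose uniformly random colors. Suppose that $d_{A'}(v)\le ps_v$ for all of them, where $p\le\ell^{-2}$. Then each proposal fails with probability at most $p$, whatever the others are. By Lemma~\ref{hit}, after the trial we have w.h.p.
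\[
d_{A'}(v)\le12p^2s_v+2\ell\le\max\{p^{3/2},k^{-1/5}\}\,s_v .
\]
After $O(\log\log k)$ trials we may take $p=k^{-1/5}$. Then $10\lambda$ further trials settle $A'$ w.h.p.

\emph{Short lists.} The remaining players of $A$ have $\ell^3\le|L(v)|\le k^{1/4}$. Let $K=\lceil k^{3/4}\rceil$. We fix in advance sets $\Gamma(a,x)\subseteq[k]$, for integers $\ell^3\le a\le k^{1/4}$ and $x\in[K]$. Given $a$ and $Q\subseteq[k]$ with $a/2\le|Q|\le a$, call a pair $(a',x)$ with $a'\ge a$ \emph{exceptional for $(a,Q)$} if
\[
|\Gamma(a',x)\cap Q|>6\ell,\qquad\text{or}\qquad a'=a\ \text{ and }\ \Gamma(a',x)\cap Q=\emptyset .
\]
The sets can be chosen so that each $(a,Q)$ has fewer than $a$ exceptional pairs. Indeed, put each color in $\Gamma(a',x)$ independently with probability $\ell/a'$. For fixed $(a,Q)$, the at most $2k$ pairs are exceptional independently, each with probability at most $2e^{-\ell/2}$. There are at most $(2k)^a$ sets $Q$, and $\sum_a(8k^2e^{-\ell/2})^a<1$.

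Each remaining $v\in A$ sends $(a,x)$, where $a=|L(v)|$ and $x\in[K]$ is uniformly random. She forms $Q$ by deleting from $L(v)$ the sets $\Gamma(a',x')$ of all the pairs with $a'\ge a$ that she hears. She then proposes a color from $Q\cap\Gamma(a,x)$, if there is one. Every proposal succeeds, since among two neighbors the one with the shorter or equal list avoids the set of the other.

If no neighbor sends a pair that is exceptional for $(a,L(v))$, then \eqref{ratio} gives $|Q|\ge a-6a/\ell\ge a/2$. In that case $v$ settles unless her own pair is exceptional for $(a,Q)$. As $Q$ does not depend on $x$, she stays unsettled with probability at most $(d_A(v)+1)a/K\le a^2/K\le k^{-1/4}$. So $8\lambda$ repetitions suffice.
\end{proof}

\begin{lemma}\label{cliques}
If the components of $G[U]$ are cliques of size at most $1.1\mu$, then $O(\lambda)$ rounds settle all players w.h.p.
\end{lemma}
\begin{proof}
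Apply Lemma~\ref{lazy}(b) with $D=1.1\mu$, which takes $O(\lambda)$ rounds. W.h.p. each clique then has size $r\le h_0$. This is immediate if all its members are eligible, and otherwise $r\le|L(v)|<h_0$ for some member $v$. The players now obtain names and send them, thereby learning $r$. By sending pairs formed by her name and an element of $[\lfloor\sqrt k\rfloor]$, each player can broadcast $\Omega(\log k)$ bits per round to her clique.

Each $v$ chooses $L'(v)\subseteq L(v)$ of size $r$. A prime \emph{suits} her if the elements of $L'(v)$ are distinct modulo that prime. At most $r^3\log k=O(\log^4k)$ primes fail to suit some member of the clique. So a random one among the first $\lceil\log^6k\rceil$ primes suits everybody with probability at least $1-1/\log k$.

The player with the least name broadcasts $m=\lceil2\lambda\log k/\log\log k\rceil$ independent such primes, using $O(\lambda\log k)$ bits. Each player answers with $m$ bits that tell which of them suit her. Except with probability $(\log k)^{-m}\le k^{-2\lambda}$, some prime suits everybody. Let $\rho$ be the first one.

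Each $v$ broadcasts the $r$ residues of $L'(v)$ modulo $\rho$, using $O(\log k\log\log k)$ bits. Going through the names in increasing order, all members compute the same greedy choice of distinct residues, one from each player's set. Each player proposes her color with the chosen residue, and all these proposals succeed.
\end{proof}

\subsection{Hidden players and the proof of Theorem~\ref{main:thm}}

Our last lemma gives the second term of the lower bound. In a complete graph, a player whose color is also picked by two others has no effect on any observation. We show that many players stay in this position for a long time.

\begin{lemma}\label{hidden}
On the complete graph $K_k$ with $k$ colors, every symmetric strategy has $\tau>\log_3(\frac{1}{50}\log k)$ with probability $1-o(1)$ as $k\to\infty$, uniformly over strategies.
\end{lemma}
\begin{proof}
We reveal information about the seeds gradually. After round $t$ we keep a set $W_t$ of \emph{hidden} players, starting with $W_0=V$, with the following properties.
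\begin{itemize}
\item The seeds outside $W_t$ are revealed. Given the revealed information, the seeds in $W_t$ are independent and identically distributed.
\item The revealed information determines all observations up to round $t$.
\item The hidden players were unhappy in rounds $1,\ldots,t$. So in each of these rounds they all observed the same set, namely the set of all colors in use.
\end{itemize}

Let $m=|W_t|$. By these properties, the next colors of the hidden players are conditionally independent, with a common law $\nu$. Reveal the seeds of $\lceil m/2\rceil$ hidden players, and let $Y$ be the set of colors picked in round $t+1$ by at least two of them. For each other hidden player, reveal whether her color lies in $Y$, and reveal her seed if it does not. Those whose colors lie in $Y$ form $W_{t+1}$. Their seeds are each conditioned on the same event, so they remain independent and identically distributed. Every player observes every color of $Y$, whatever the players of $W_{t+1}$ pick. So all three properties are preserved.

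Write $m=\varepsilon k$, and suppose that $\varepsilon\ge k^{-0.1}$. The colors of $\nu$-mass at least $1/(2k)$ have total mass at least $1/2$. Each of them belongs to $Y$ with probability at least
\[
\binom{\lceil m/2\rceil}{2}\frac1{(2k)^2}\left(1-\frac1{2k}\right)^k\ge\frac{\varepsilon^2}{80}.
\]
Let $Y_0$ be the set of colors of mass more than $k^{-3/4}$, and put $f=\nu(Y\cup Y_0)$. Then $\Exp(f)\ge\varepsilon^2/160$. Changing one of the $\lceil m/2\rceil$ sampled colors changes $f$ by at most $k^{-3/4}$. The bounded differences inequality~\cite{McD} therefore gives
\[
\Prb\left(f<\frac{\varepsilon^2}{320}\right)\le\exp\left(-\frac{2(\varepsilon^2/320)^2}{k\cdot k^{-3/2}}\right)\le e^{-\Omega(k^{0.1})}.
\]
Each color of $Y_0$ is sampled at least $k^{0.15}/2$ times in expectation. Hence $Y_0\subseteq Y$ except with probability $e^{-\Omega(k^{0.1})}$, and then $\nu(Y)=f$. Given $Y$, the size of $W_{t+1}$ is binomial with parameters $\lfloor m/2\rfloor$ and $\nu(Y)$. By Chernoff's bound, except with probability $e^{-\Omega(k^{0.1})}$,
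\[
|W_{t+1}|\ge2^{-10}\varepsilon^3k .
\]

In terms of $\varepsilon_t=|W_t|/k$, this reads $\varepsilon_{t+1}/32\ge(\varepsilon_t/32)^3$. By induction, with probability $1-o(1)$, we have $\varepsilon_t\ge2^{-5\cdot3^t}\ge k^{-0.1}$ for all $t$ with $3^t\le\frac1{50}\log k$. Finally, $W_t\ne\emptyset$ implies $\tau>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
(i) We have constructed a $\lambda$-run for every $k\ge3$ and every integer $\lambda\ge\log\log k$. For bounded $k$ it consists of random trials. For large $k$ it is given by Lemma~\ref{long} when $\lambda\ge\log^6k$, and by Lemmas~\ref{slack}, \ref{degree}, \ref{aside}, \ref{rest} and~\ref{cliques} otherwise.

Consider the first run of the Sorting strategy with $\lambda\ge\log(n/\delta)/\log k$. It ends with a proper coloring with probability at least $1-nk^{-\lambda}\ge1-\delta$. Since the parameters double, it ends within $O(\lambda)=O(\log(n/\delta)/\log k+\log\log k)$ rounds of the start of the game. Integrating this tail bound gives the estimate on $\Exp(\tau)$.

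(ii) Let $G$ be the disjoint union of $K_k$, a matching with $m=\lfloor(n-k)/2\rfloor$ edges, and at most one isolated vertex. For large $k$, Lemma~\ref{hidden} gives $\Exp(\tau)=\Omega(\log\log k)$. For bounded $k$ the same follows from $\tau\ge1$.

The bound $\tau\ge1$ also gives $\Exp(\tau)=\Omega(\log n/\log k)$ when $n<k^3$. So let $n\ge k^3$, in which case $m\ge\sqrt n$. Given that both ends of a matching edge have played one and the same sequence of colors, their seeds are independent and identically distributed. Their next colors then agree with probability at least $1/k$. Different edges evolve independently, so for $t=\lfloor\log m/\log k\rfloor$,
\[
\Prb(\tau\le t)\le(1-k^{-t})^m\le1/e .
\]
Hence $\Exp(\tau)=\Omega(\log n/\log k)$ in this case too. Averaging the two lower bounds completes the proof.
\end{proof}

\end{document}
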